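\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}

\title{Learning Low-Rank Multivariate CDFs using Cramer's Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Low tensor rank makes it possible to learn a joint distribution from far fewer samples than it has cells. Amiridi and Sidiropoulos proved this for grid-sampled cumulative distribution functions (CDFs) by quantizing the latent factors and calling on a hypothesis selection theorem. We give a short, self-contained proof that needs neither ingredient. The likelihood functions of the model span a space of small dimension, so by Cramer's rule a few inaccurate models dominate all the others. The Cauchy--Schwarz inequality rules out those few. For $N$ variables, $I$ levels per variable and rank $R$, maximum likelihood attains total variation error $\epsilon$ with probability $1-\delta$ from $4\epsilon^{-2}\big(RNI\log(1+4N/\epsilon^2)+\log(2/\delta)\big)$ samples. This implies the original bound, and it holds even when the factors are arbitrary real matrices.
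\end{abstract}

\section{Introduction}
Estimating a joint distribution from samples is a basic statistical task, and without structural assumptions its cost is exponential in the number of variables. Amiridi and Sidiropoulos \cite{AS} obtain such structure by evaluating the CDF on a grid and modeling the resulting array as a low-rank tensor. They observe that every grid-sampled CDF has a naive Bayes representation. Their formal guarantee \cite[Lemma 1]{AS} is that a rank-$R$ CDF on a grid of size $I^N$ can be learned to total variation error $6\epsilon'$, with probability $1-\delta$, from
\begin{equation}\label{eq:AS}
\mathcal O\Big({\epsilon'}^{-2}\Big(RNI\log\frac1{\epsilon'}+RNI\log R+RN^2I\log(2I)\Big)\log\frac1\delta\Big)
\end{equation}
samples.

The usual proofs of such a statement approximate the model by a finite dictionary and then analyze a rule for choosing from it. This paper shows that the approximation stage can be left out. The only property of the model that we use is that each probability is linear in each factor matrix.

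\subsection{Contributions}
\begin{itemize}
\item We prove (\ref{eq:AS}) from a count of monomials, Cramer's rule and the Cauchy--Schwarz inequality. The proof, in Section~\ref{sec:proof}, has no net, no perturbation estimate and no tournament, and it quotes no statistical theorem.
\item The same proof covers both meanings of ``rank'' that occur in \cite{AS}: ordinary real tensor rank, which is the definition given there, and rank with factors constrained to be CDFs, which is what the proof there uses.
\item The bound has explicit constants. Its dependence on $N$ is $N\log N$ instead of $N^2$, the factors $\log R$ and $\log I$ disappear, and $\log(1/\delta)$ enters additively.
\end{itemize}

\section{Background}
\subsection{Related work}
\textbf{Covering and selection:}
The proof in \cite{AS} feeds a quantized dictionary to the selection lemma of Daskalakis, Diakonikolas and Servedio \cite{DDS}. The closest earlier result is that of Vandermeulen and Ledent \cite[Proposition 2.1]{VL}, who combine an $L_1$ cover with the minimum-distance method of Yatracos \cite{Y,DL}. For mixtures of product distributions their sample bound is already of order $RNI/\epsilon^2$ up to a logarithm. It also allows misspecification, which we do not treat. Written out in full, this route needs a net of the simplex, error bounds for products and for mixtures, a concentration inequality for the test sets of all pairs of candidates, and an analysis of the selection rule.

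\textbf{Likelihood methods:}
For a finite class, maximum likelihood has a standard short analysis through square roots of likelihood ratios; see Wong and Shen \cite{WS} or \cite[Lemma 3]{CLMQZ}. Our last step is this calculation. To reach an infinite class one normally constructs upper brackets, bounds their number and their excess mass, and tunes the mesh to the target accuracy; see \cite{WS}, and \cite[Appendix F]{Adm} for a recent instance in a discrete latent variable model. We replace that construction by a choice of basis. Rounding the parameters, whether for nets or for brackets, also relies on their being bounded, whereas the choice of basis does not.

\textbf{Linear-algebraic ideas:}
Choosing a basis of nearly maximal determinant is Auerbach's classical device, known in online learning as a barycentric spanner \cite{AK}. Barvinok \cite{B} approximates norms by applying a dimension-dependent estimate to tensor powers, whose span grows only polynomially with the power. We exploit the same phenomenon. Barron, Roos and Watanabe \cite{BRW} write the maximized likelihood as a signed combination of linearly independent likelihoods, for use in coding and prediction. None of these tools is ours. What is new, to our knowledge, is their use on the likelihoods of the inaccurate models, in place of a covering argument.

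\textbf{Tensor modeling of distributions:}
The naive Bayes representation of a probability mass function (PMF) is due to Kargas, Sidiropoulos and Fu \cite{KSF}. Efficient, nearly optimal estimators are known for low-rank probability matrices \cite{JO,CKT}. For higher-order tensors, Tang et al.\ \cite{TCKTZ} give minimax lower bounds and analyze spectral estimators under additional conditions. Like (\ref{eq:AS}), our result concerns the number of samples and not the running time.

\subsection{Notation, Definitions, and Preliminaries}
We write $[I]=\{1,\dots,I\}$, and logarithms are natural. Inequalities between vectors are entrywise. For PMFs $p,q$ on a finite set, $d_{TV}(p,q)=\frac12\|p-q\|_1$. The distance between two CDFs means the distance between the distributions they define (see Section~\ref{sec:examples}).

\textbf{Tensor preliminaries:}
A tensor $\mathcal F$ indexed by $\mathbf i=(i_1,\dots,i_N)\in[I]^N$ has \emph{rank at most $R$} if
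\begin{equation}\label{eq:cpd}
\mathcal F(\mathbf i)=\sum_{h=1}^R\boldsymbol\lambda(h)\prod_{n=1}^N\mathbf A_n(i_n,h)
\end{equation}
for some $\boldsymbol\lambda\in\mathbb R^R$ and $\mathbf A_n\in\mathbb R^{I\times R}$. We call the decomposition \emph{constrained} if $\boldsymbol\lambda$ is a probability vector and every column of every $\mathbf A_n$ is a CDF on $[I]$.

\section{Methodology}
\subsection{Grid-sampled CDFs}
Let $\mathbf X=(X_1,\dots,X_N)$ be a random vector, and let $x_1(n)<\dots<x_I(n)$ be the cut-offs for $X_n$. In keeping with the normalization in \cite{AS}, the last cut-off, which may be $+\infty$, is at least $X_n$ almost surely. Put $Y_n=\min\{i:X_n\le x_i(n)\}$, and let $p$ be the PMF of $\mathbf Y=(Y_1,\dots,Y_N)$. The grid-sampled CDF is
\[
\mathcal F(\mathbf i)=\Pr\big(X_n\le x_{i_n}(n)\text{ for all }n\big)=\sum_{\mathbf j\le\mathbf i}p(\mathbf j).
\]
Thus $\mathcal F$ and $p$ determine each other, and a sample from $\mathcal F$ is a draw of $\mathbf Y$.

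Suppose that (\ref{eq:cpd}) holds. Absorb $\boldsymbol\lambda$ into $\mathbf A_1$ and set $\mathbf B_n(i,h)=\mathbf A_n(i,h)-\mathbf A_n(i-1,h)$, with $\mathbf A_n(0,h)=0$. Then
\begin{equation}\label{eq:pmf}
p(\mathbf i)=\sum_{h=1}^R\prod_{n=1}^N\mathbf B_n(i_n,h),
\end{equation}
because both sides have cumulative sums $\mathcal F$. Summing reverses this step, so $\mathcal F$ and $p$ have the same rank.

\subsection{Modeling and Interpretation}
A constrained decomposition is the same thing as a naive Bayes model with $R$ hidden states: read $\boldsymbol\lambda(h)$ as $\Pr(H=h)$ and $\mathbf A_n(i,h)$ as $\Pr(Y_n\le i\mid H=h)$. Every grid-sampled CDF has one with $R\le I^{N-1}$. Indeed, take $H=(Y_2,\dots,Y_N)$. Given $H$, all coordinates but one are constant, so the coordinates are independent. This is the universality statement of \cite{AS}, by the construction of \cite{KSF}.

We turn to learning. Let $\mathcal P_R$ be the set of PMFs on $[I]^N$ whose CDF has rank at most $R$. Let $\mathcal P_R^+\subseteq\mathcal P_R$ consist of those whose CDF has a constrained decomposition with $R$ terms. The \emph{likelihood vector} of a PMF $q$ is
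\[
L_q(\mathbf y)=\prod_{m=1}^Mq(\mathbf y_m),\qquad \mathbf y=(\mathbf y_1,\dots,\mathbf y_M)\in([I]^N)^M .
\]
It has one entry for each possible dataset of size $M$. Given a class $\mathcal Q$ and data $\mathbf y$, our estimate is any $\hat p\in\mathcal Q$ such that
\begin{equation}\label{eq:mle}
L_{\hat p}(\mathbf y)\ge\tfrac12\sup_{q\in\mathcal Q}L_q(\mathbf y).
\end{equation}
The factor $\frac12$ ensures that $\hat p$ exists even if the supremum is not attained.

\begin{Theorem}\label{thm}
Let $p\in\mathcal Q\subseteq\mathcal P_R$ and $\epsilon,\delta\in(0,1)$. Given
\begin{equation}\label{eq:M}
M\ge\frac4{\epsilon^2}\Big(RNI\log\Big(1+\frac{4N}{\epsilon^2}\Big)+\log\frac2\delta\Big)
\end{equation}
independent samples from $p$, with probability at least $1-\delta$ every $\hat p\in\mathcal Q$ satisfying (\ref{eq:mle}) has $d_{TV}(p,\hat p)\le\epsilon$.
\end{Theorem}

The proof is in Section~\ref{sec:proof}. With $\mathcal Q=\mathcal P_R^+$ the output is itself a naive Bayes model with $R$ states. With $\mathcal Q=\mathcal P_R$ only real rank at most $R$ is assumed.

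\textbf{Recovering the original bound:}
The theorem holds for every grid, whatever its resolution, so we may take $\epsilon=\epsilon'$. (For $\epsilon'\ge1$ there is nothing to prove.) Since $5N\le 8^N\le(2I)^{3N}$,
\[
\log\big(1+4N/{\epsilon'}^2\big)\le\log\big(5N/{\epsilon'}^2\big)\le 2\log(1/\epsilon')+3N\log(2I).
\]
With the usual convention $\delta\le\frac12$, the right side of (\ref{eq:M}) is therefore at most a constant times the expression in (\ref{eq:AS}). This gives \cite[Lemma 1]{AS}, with $\epsilon'$ in place of $6\epsilon'$.

\section{Algorithmic approach}
The algorithm maps each sample to its grid cell, finds $\hat p$ satisfying (\ref{eq:mle}), and returns the cumulative sums of $\hat p$. It needs neither $\epsilon$ nor $\delta$ as input.

The analysis does not depend on how $\hat p$ is found, so we only note that this can be done in finite time. For $\mathcal P_R^+$, the likelihood is an explicit polynomial on a product of simplices. Its maximum is at least $I^{-NM}$, the value at the uniform PMF, so exhaustive search to additive accuracy $I^{-NM}/2$ suffices. For $\mathcal P_R$, the factor matrices of the admissible $\hat p$ form a nonempty set defined by a first-order formula in polynomial inequalities with integer coefficients. A point of any such set can be computed from the formula \cite{BPR}. Like the dictionary search in \cite{AS}, these procedures are not efficient.

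\section{Conclusions}
The sample complexity bound for low-rank CDFs follows from comparing two rates. The dimension of the span of the likelihood vectors grows polynomially in the sample size, while the chance of preferring a fixed inaccurate model decays exponentially. Cramer's rule lets this dimension play the role of the number of hypotheses. The argument is shorter than covering and selection, gives a sharper bound, and places no condition on the signs or sizes of the factors.

\section{Supplementary Material}
\subsection{Sample Complexity}\label{sec:proof}
\textbf{Theorem 1 (restated):} \textit{If $p\in\mathcal Q\subseteq\mathcal P_R$ and $M$ satisfies (\ref{eq:M}), then with probability at least $1-\delta$ no solution of (\ref{eq:mle}) lies in
$S=\{q\in\mathcal Q:d_{TV}(p,q)>\epsilon\}$.}

\medskip\noindent\textbf{Proof:} We may assume that $S$ is nonempty.

\medskip\noindent\emph{Step 1: the likelihood vectors span a small space.}
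Write $q\in S$ in the form (\ref{eq:pmf}). Each entry of $L_q$ is a fixed polynomial in $\mathbf B_1,\dots,\mathbf B_N$, of degree at most $M$ in the $RI$ entries of each matrix. There are
\[
D=\binom{M+RI}{RI}^{N}
\]
monomials of this kind. Collecting terms expresses $L_q$ as a linear combination of $D$ vectors that do not depend on $q$. Hence $V=\operatorname{span}\{L_q:q\in S\}$ has dimension $d\le D$.

\medskip\noindent\emph{Step 2: $d$ of them dominate the rest.}
Fix coordinates on $V$. The vectors $L_q$, $q\in S$, form a bounded spanning set, so the supremum of $|\det(L_{q_1},\dots,L_{q_d})|$ over $q_1,\dots,q_d\in S$ is finite and positive. Choose $q_1,\dots,q_d\in S$ attaining at least half of it. This choice does not involve the data.

For $q\in S$ write $L_q=\sum_jc_jL_{q_j}$. By Cramer's rule, $c_j$ is the determinant with $L_q$ in place of $L_{q_j}$, divided by the chosen determinant. So $|c_j|\le2$, and since likelihoods are nonnegative,
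\begin{equation}\label{eq:dom}
L_q\le2\sum_{j=1}^dL_{q_j}\qquad\text{for all }q\in S.
\end{equation}

\medskip\noindent\emph{Step 3: those $d$ are unlikely to fit the data.}
Let $E$ be the set of datasets $\mathbf y$ for which some $\hat p\in S$ satisfies (\ref{eq:mle}). For $\mathbf y\in E$, (\ref{eq:mle}) and (\ref{eq:dom}) give $L_p(\mathbf y)\le2L_{\hat p}(\mathbf y)\le4\sum_jL_{q_j}(\mathbf y)$, and so $\sqrt{L_p(\mathbf y)}\le2\sum_j\sqrt{L_{q_j}(\mathbf y)}$. Therefore
\[
\Pr(E)=\sum_{\mathbf y\in E}L_p(\mathbf y)
\le2\sum_{j=1}^d\sum_{\mathbf y}\sqrt{L_p(\mathbf y)L_{q_j}(\mathbf y)}
=2\sum_{j=1}^d\Big(\sum_{\mathbf i}\sqrt{p(\mathbf i)q_j(\mathbf i)}\Big)^{M}.
\]
For $q\in S$, the Cauchy--Schwarz inequality gives
\[
\Big(\sum\sqrt{pq}\Big)^2\le\Big(\sum\min(p,q)\Big)\Big(\sum\max(p,q)\Big)
=\big(1-d_{TV}(p,q)\big)\big(1+d_{TV}(p,q)\big)\le e^{-\epsilon^2}.
\]
Thus $\Pr(E)\le2De^{-M\epsilon^2/2}$.

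It remains to bound $D$. For $s>0$ the binomial theorem gives $\binom{M+RI}{RI}s^{RI}\le(1+s)^{M+RI}$, so $D\le e^{sMN}(1+1/s)^{RNI}$. Taking $s=\epsilon^2/(4N)$ and using (\ref{eq:M}),
\[
\Pr(E)\le2\Big(1+\frac{4N}{\epsilon^2}\Big)^{RNI}e^{-M\epsilon^2/4}\le\delta.\qquad\blacksquare
\]

\subsection{Conventions and Examples}\label{sec:examples}
The following remarks explain the scope of the statement. The proof does not use them.

\textbf{Other grids:}
With $I_n$ levels for the $n$-th variable, take $D=\prod_n\binom{M+RI_n}{RI_n}$ and replace $NI$ by $\sum_nI_n$ in (\ref{eq:M}). If the last cut-offs do not cover the support, add one outcome for ``outside the grid''. Its probability $1-\sum_{\mathbf i}q(\mathbf i)$ has degree at most one in each $\mathbf B_n$, so the proof is unchanged.

\textbf{The two ranks differ:}
A standard example \cite{CR} is the PMF
\[
p=\frac18\begin{pmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{pmatrix}.
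\]
The alternating sum of its rows vanishes, so $p\in\mathcal P_3$. A product set inside its support contains at most two of the eight nonzero cells, so $p\notin\mathcal P_3^+$. The minimal number of hidden states is therefore the constrained rank, and may exceed the real rank. Theorem~\ref{thm} applies with the smaller number.

\textbf{The distance is between distributions:}
The quantization step in \cite{AS} sums errors over the entries of the CDF array, while the selection lemma used there concerns total variation between distributions. Only the latter reading makes (\ref{eq:AS}) true. To see this, let $I=2$, $Y_2=\dots=Y_N=1$ and $\Pr(Y_1=1)=\theta$. The CDF has rank one, and $2^{N-1}$ of its entries equal $\theta$. Estimating the array to constant entrywise $L_1$ error would, by averaging, estimate the bias of a coin to within $\mathcal O(2^{-N})$. At confidence $2/3$ this takes $\Omega(4^N)$ samples. On the other hand, $d_{TV}(p,\hat p)\le\epsilon$ does imply that every CDF entry, and the probability of every grid box, is estimated to within $\epsilon$.

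\end{document}
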